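# Superexponential clusters in branch and bound for strongly convex polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many boxes does branch and bound need to verify the minimizer of a polynomial whose Hessian has its eigenvalues in $[1/2,2]$ on the whole feasible box? Fix the degree $d\ge3$, and let each of the $n$ variables occur in at most $n^\theta$ monomials of degree at least three, where $0<\theta<1/2$. Suppose that bounds are proved by sum-of-squares certificates of an order between $d$ and $n^\delta$, where $0<\delta<1-2\theta$. We show that the worst-case number of boxes is then $n^{(\theta/6+o(1))n}$. Taylor forms combined with an interval convexity test attain this number. The lower bound uses no complexity hypothesis and holds for cubics with Hessian $I+o(1)$. For $\theta<1/3$ and order $n^{o(1)}$, it holds for subdivisions into arbitrary convex sets. For denser problems of degree at least six and small $\delta$, we show that $n^{\Omega(n)}$ boxes are needed even if constant linear combinations of the stationarity equations may be used.

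**Keywords:** global optimization, cluster effect, branch and bound, verification of convexity, interval analysis, sums of squares

**2020 MSC Classification:** primary 90C26, secondary 65G40, 90C23, 90C60

We study the cost of proving that a known point $\hat x$ solves

$$\min f(x)\quad\text{s.t.}\quad x\in B:=[-1,1]^n, \tag{1}$$

where $f$ is a polynomial. We call $f$ *well-conditioned* if

$$\tfrac12I\preceq f''(x)\preceq 2I\ \text{ on } B,\qquad f(\hat x)=0,\quad \nabla f(\hat x)=0\ \text{ for some }\hat x\in B. \tag{2}$$

We call $f$ *$\Delta$-sparse* if each variable occurs in at most $\Delta$ monomials of degree at least three.

Under (2), gradient methods find $\hat x$ quickly, and the sufficient condition for global optimality of Neumaier [15] holds on all of $B$. A complete search method, however, is not told that (2) holds. It has to cover $B$ by pieces on which it can verify a bound.

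The norm $\|\cdot\|$ is the Euclidean or spectral norm. Boxes have sides parallel to the axes, and volume is normalized by $\operatorname{vol}B=1$. For an index set $S$ we write $x^S=\prod_{i\in S}x_i$, and $\triangle$ is the symmetric difference. The positive constants $c,C$ depend only on the fixed degrees and exponents, and may change from line to line.

Section 1 states the results and relates them to earlier work. Section 2 constructs the hard problems, and Section 3 proves the main lower bound. Section 4 treats stationarity conditions and branching on auxiliary variables. Section 5 proves the matching upper bound by interval analysis.

## 1 The size of the cluster

The accumulation of boxes around a global minimizer is known as the *cluster effect*. Du & Kearfott [9], Neumaier [16], Wechsung et al. [20] and Kannan & Barton [12] estimate it through the convergence order of the bounding scheme. For a fixed nondegenerate problem, bounds of order three remove the effect in the limit of small boxes.

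One can also remove a whole neighbourhood of $\hat x$ at once. Neumaier [15] proves that a Kuhn-Tucker point is optimal in any box on which a generalized augmented Lagrangian is convex. He gives an interval test that verifies this in sufficiently narrow boxes around a strong local minimizer. The exclusion regions of Schichl et al. [18] serve the same purpose.

These results leave open how wide a verifiable neighbourhood can be when $n$ is large, and how much work remains outside it. To obtain answers that do not depend on one bounding scheme, we use the following class of proofs.

**1.1. Definition.** A *cell* is a compact convex set $X\subseteq B$. A *certificate of order $D$* for $f\ge\beta$ on $X$ is a polynomial identity

$$f-\beta=q+\sum_j g_ju_j^2 . \tag{3}$$

Here $q$ has degree at most two and is nonnegative on $X$, and $\deg u_j\le D$. Each $g_j$ is a product of at most $D$ affine functions that are nonnegative on $X$. If $X$ is a box, $g_j$ may also be any polynomial in at most $D$ of the variables that is nonnegative on $X$.

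On a box, factors of the first kind are sums of factors of the second kind. Indeed, a nonnegative affine function is a nonnegative combination of $1$ and the bound constraints.

Termwise interval evaluation, Taylor forms with termwise remainder bounds, McCormick relaxations and convex envelopes of individual terms all add up inequalities in few variables. They therefore yield certificates of bounded order. The reformulation-linearization and Lasserre hierarchies of degree at most $D$ yield certificates of order $D$. The term $q$ grants, in addition, the exact solution of nonconvex quadratic programs over $X$.

**1.2. Theorem.** (Upper bound)
*Let $d\ge3$ and $\Delta\ge1$, and let $f$ be well-conditioned, $\Delta$-sparse and of degree at most $d$. Then $B$ can be covered by at most $(C\Delta^{1/6})^n$ cubes, each with a certificate of order $d$ for $f\ge0$. Given $\hat x$, they are found by bisection, quadratic Taylor forms, and one interval convexity test on a cube of radius $c\Delta^{-1/2}$ around $\hat x$.*

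Our main result shows that much stronger relaxations and more general cells do not improve the exponent.

**1.3. Theorem.** (Lower bound)
*Let $\theta,\delta>0$ with $2\theta+\delta<1$, and put $\Delta=\lfloor n^\theta\rfloor$. For all large $n$ there is a well-conditioned $\Delta$-sparse cubic $f$ with $\hat x=0$ and*

$$\|f''(x)-I\|\le C/\sqrt{\log n}\quad\text{on } B, \tag{4}$$

*such that the following hold for $1\le D\le n^\delta$.*

*(i) A box with a certificate of order $D$ for $f\ge-n$ has volume at most*
$$\big(\Delta^{-1/6}\log n\big)^n .$$

*(ii) If $3\theta+\delta<1$, any cell with such a certificate has volume at most*
$$\big(\Delta^{-1/6}D^2\log^3 n\big)^n .$$

*(iii) Put $\rho_0=\frac12\Delta^{-1/2}\log^2n$. The interval test of* [15, Theorem 3.1(ii)] *proves convexity on $[-\rho,\rho]^n$ for $\rho<\rho_0$. A certificate of order $D$ for $f\ge0$ on this cube exists only if $\rho\le(3+o(1))\rho_0$.*

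The volumes of the cells in a cover add up to at least one. The two theorems therefore give the exact exponent.

**1.4. Corollary.** *Fix $d\ge3$ and $\theta,\delta>0$ with $2\theta+\delta<1$, and let $d\le D\le n^\delta$. Consider the least number of boxes that cover $B$ and have certificates of order $D$ for $f\ge0$. Its maximum over all well-conditioned $n^\theta$-sparse $f$ of degree at most $d$ is*

$$n^{(\theta/6+o(1))\,n}.$$

*If $\theta<1/3$ and $D=n^{o(1)}$, the same is true for arbitrary cells. Both statements also hold with $f\ge-n$ in place of $f\ge0$.*

Interval methods also discard boxes that contain no stationary point. We call an identity

$$\alpha_0(f-\beta)-\alpha_1=y^T\nabla f+q+\sum_jg_ju_j^2 \tag{5}$$

a *gradient certificate* of order $D$ for the bound $\beta$. Here $y\in\mathbb R^n$, the numbers $\alpha_0,\alpha_1\ge0$ are not both zero, and $q,g_j,u_j$ are as in (3). This includes the monotonicity test, with any constant preconditioner, when the gradient is bounded by the means listed above.

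**1.5. Theorem.** (Stationarity conditions)
*For $d\ge6$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. For all large $n$, some well-conditioned $f$ of degree $d$ satisfies* (4) *and needs at least*

$$n^{\left(\frac14-\frac1{2d-2}-\varepsilon\right)n}$$

*boxes in every cover of $B$ by boxes with gradient certificates of order at most $n^\delta$ for the bound $-n/20$.*

**1.6. Remarks.** (i) The lower bounds concern all covers. They hold for every branching rule and node order, with the optimal value known in advance. Pieces removed by bound tightening count as cells. The tolerance $n$ in Theorem 1.3 is at least the whole range of $f$ on $B$.

(ii) Ahmadi & Hall [2] showed that deciding convexity of a cubic over a box is NP-hard. Blekherman [5] and Saunderson [17] showed that convex forms need not be sums of squares. De Klerk & Laurent [7] showed that the order at which the Lasserre hierarchy solves a convex problem is not bounded in terms of dimension and degree alone. These results do not address subdivision. Exponential lower bounds for general branching are known for integer programs; see Dey et al. [8]. The bounds above are superexponential, and they hold for continuous convex problems whose condition number tends to one.

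(iii) The lower bounds concern the stated certificates, not all algorithms. For example, the convexity of a cubic on $B$ can be checked at the $2^n$ vertices, which is less work than Theorem 1.3 requires. We do not determine the exponent for $\theta\ge1/2$, and (5) does not allow polynomial multipliers of $\nabla f$.

## 2 Random problems with nearly constant Hessian

We perturb $\frac12\|x\|^2$ by a sparse random form. For a family $F$ of index sets, let $V(F)$ be its union. The Hessian estimate below follows the discrepancy method of Kahn and Szemerédi [10] and of Bilu & Linial [4].

**2.1. Lemma.** *Let $k\ge3$, $d\in\{k,k+1\}$, $\gamma,\sigma\in(0,1)$, and*

$$\lambda>k/2,\qquad 0<\theta<(1-\sigma)(k-1-\lambda). \tag{6}$$

*Put $\Delta=\lfloor n^\theta\rfloor$ and $s=n^\sigma$. For large $n$ there are a family $E$ of $k$-subsets of $\{1,\dots,n\}$, called edges, $d$-sets $\bar e\supseteq e$ and signs $b_e$ $(e\in E)$ with the following properties.*

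*(a) Each index lies in at most $\Delta$ of the sets $\bar e$, and $|E|\ge(1-n^{-c})\Delta n/d$.*

*(b) $|V(F)|\ge k+\lambda(|F|-1)$ for all $F\subseteq E$ with $1\le|F|\le s$.*

*(c) The form $p(x)=\sum_eb_ex^{\bar e}$ satisfies $\|p''(x)\|\le C\sqrt\Delta\log^{3/2}n$ on $B$.*

*(d) If $d=k=3$, then $\sum|w_iy_jz_l|\le C\log^2n\,\|w\|\|y\|\|z\|$ for all $w,y,z$. The sum is over the ordered triples with $\{i,j,l\}\in E$.*

*(e) If $d=k+1$ and $\theta>1$, then for every index $l$ and every set $W$ of at least $\gamma n$ indices, at least $c\Delta$ edges $e\subseteq W$ have $\bar e\setminus e=\{l\}$.*

*Proof.* Draw $m=\lfloor(1-n^{-\theta/3})\Delta n/d\rfloor$ independent uniform $d$-tuples of indices, with independent uniform signs. The first $k$ entries of a tuple form $e$, and all entries form $\bar e$. Delete each tuple that belongs to a family violating (b), and each tuple with a repeated entry. Then (b) holds, and in particular the edges are distinct. We show that the other properties hold with probability tending to one.

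(a) By Chernoff's inequality, a given index occurs more than $\Delta$ times with probability at most $\exp(-cn^{\theta/3})$. A tuple has a repeated entry with probability $O(1/n)$.

If $t$ tuples violate (b), where $2\le t\le s$, then more than $(k-\lambda)(t-1)$ of the $kt$ entries concerned repeat an earlier one. This has probability at most $2^{kt}(kt/n)^{(k-\lambda)(t-1)}$. The expected number of tuples in such families is therefore at most

$$\sum_{2\le t\le s}m\binom{m-1}{t-1}2^{kt}\Big(\frac{kt}n\Big)^{(k-\lambda)(t-1)}
\le m\sum_{t\ge2}\Big(C\Delta(s/n)^{k-1-\lambda}\Big)^{t-1}.$$

By (6), this is at most $mn^{-c}$. Markov's inequality gives (a).

(c) Fix $j\in\{2,3\}$ positions in the tuples. For nonempty index sets $U_1,\dots,U_j$, let $N$ count the tuples whose entries in these positions lie in the respective sets. Put $u=\max|U_i|$. Then, simultaneously for all choices,

$$N\le\max\Big\{8m\prod_i\frac{|U_i|}n,\ 5u\log n\Big\}. \tag{7}$$

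Indeed, a binomial variable with mean $\mu$ exceeds $t\ge8\mu$ with probability at most $e^{-t}$, and there are at most $(n+1)^{3u}$ choices of sets for a given $u$. Deletions only decrease $N$.

Let $P$ be the $d$-linear form defined by the remaining signed tuples. Insert $y,z\in\{0,\pm1\}^n$ in two positions, with supports satisfying $|U_1|\le|U_2|$, and vertices of $B$ in the others. The value is a sum of $N$ independent signs. Hoeffding's inequality and a union bound over at most $d^23^{dn}$ choices give $|P|\le2\sqrt{dNn}$ for all of them.

If the first term in (7) is the larger, it follows that $|P|\le C\sqrt{\Delta|U_1||U_2|}$. Otherwise we use $N\le\Delta|U_1|$ to get

$$|P|\le N\le\sqrt{5\Delta|U_1||U_2|\log n}.$$

In both cases $|P|\le C\sqrt{\Delta\log n}\,\|y\|\|z\|$. By multilinearity, the vertices may be replaced by arbitrary points of $B$.

A real vector $y$ equals $\int_0^\infty y^{(t)}dt$, where $y^{(t)}_i=\operatorname{sgn}y_i$ if $|y_i|>t$ and $y_i^{(t)}=0$ otherwise. If $y_1^*\ge y_2^*\ge\dots$ are the sorted absolute values, then

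$$\int_0^\infty\|y^{(t)}\|\,dt=\sum_jy_j^*(\sqrt j-\sqrt{j-1})\le\sqrt{1+\log n}\,\|y\|. \tag{8}$$

So the bound extends to real $y,z$ at the cost of a factor $1+\log n$. Since $y^Tp''(x)z$ is a sum of $d(d-1)$ such values of $P$, (c) follows.

(d) By (b), two edges share at most one index. For sets of sizes $u_1\le u_2\le u_3$, this gives $N\le u_1u_2$. By (6) we have $m\le n^{3/2}$, so the first term in (7) is at most $8\sqrt{u_1u_2u_3}$. Whichever term is the larger, we obtain $N\le C\sqrt{u_1u_2u_3\log n}$. Apply (8) three times and sum over the six orders of the positions.

(e) By Chernoff's inequality and a union bound, every $W$ with $|W|\ge\gamma n$ contains the first $k$ entries of at least $\frac34\gamma^km$ tuples. At least $\frac12\gamma^km$ of these belong to no family violating (b) and avoid $l$ in their first $k$ entries.

Condition on the first $k$ entries of all tuples. The number of the tuples just described whose last entry is $l$ is binomial, with mean at least $\gamma^km/(2n)$. It falls below half its mean with probability at most $e^{-c\Delta}$. Since $\theta>1$, we may take a union bound over all $W$ and $l$. None of the tuples counted is deleted. $\square$

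The problems used below are

$$f(x)=\tfrac12\|x\|^2-\kappa p(x),\qquad \kappa=\frac1{\sqrt\Delta\,\log^2n}. \tag{9}$$

They are $\Delta$-sparse and satisfy (4). Hence they satisfy (2) with $\hat x=0$ when $n$ is large.

## 3 Cells with a certificate are small

We construct a linear functional that is nonnegative on the right side of (3), but treats all terms of $p$ as if they had the same sign. The first lemma is due to Grigoriev [11] and Schoenebeck [19]. We include the proof because its structure is needed afterwards.

Keep the notation of Lemma 2.1. Let $\partial F$ be the set of indices lying in an odd number of edges of $F$. Put $\eta=2\lambda-k\in(0,k)$ and $R=\eta s/8$. At least $2|V(F)|-k|F|$ indices lie in exactly one edge of $F$. Hence (b) gives

$$|\partial F|\ge k+\eta(|F|-1)\ge\eta|F|\qquad(1\le|F|\le s). \tag{10}$$

Polynomials in $\xi=(\xi_1,\dots,\xi_n)$ will always be reduced modulo $\xi_i^2=1$.

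**3.1. Lemma.** *For any signs $\omega_e$ $(e\in E)$ there is a linear functional $\Phi$ with $\Phi(1)=1$ and the following properties.*

*(i) $\Phi(u^2)\ge0$ if $\deg u\le R$.*

*(ii) $\Phi(\xi^e)=\omega_e$ for $e\in E$, and $\Phi(\xi^S)=0$ for all other $S$ with $1\le|S|\le k$.*

*(iii) $\Phi(\xi_l\xi^e)=0$ for $e\in E$ and $l\notin e$.*

*Proof.* Suppose $|S|\le2R$ and $S=\partial F$ with $|F|\le s$. Then $|F|\le s/4$ by (10). The family $F$ is unique, since the symmetric difference of two such families has empty boundary. Put $\Phi(\xi^S)=\prod_{e\in F}\omega_e$ in this case, and $\Phi(\xi^S)=0$ in all others.

Statement (ii) follows from (10). So does (iii), because $\partial F=e\cup\{l\}$ would give $\partial(F\triangle\{e\})=\{l\}$.

Call two sets of size at most $R$ *equivalent* if their symmetric difference is $\partial F$ for some $F$ with $|F|\le s$. Since then $|F|\le s/4$, this is an equivalence relation. Choose a member $S_v$ of each class $v$, and put $\chi(S)=\Phi(\xi^{S\triangle S_v})$ for $S\in v$. Then $\Phi(\xi^S\xi^{S'})$ equals $\chi(S)\chi(S')$ for equivalent sets and vanishes otherwise. For $u=\sum u_S\xi^S$ we obtain

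$$\Phi(u^2)=\sum_vy_v^2,\qquad y_v=\sum_{S\in v}\chi(S)u_S. \tag{11}$$

This proves (i). $\square$

For cells of arbitrary shape, $\Phi$ must respect linear inequalities in every direction. The next lemma shows that every unit linear form acts as an operator of small norm, although $\|\xi\|^2=n$.

**3.2. Lemma.** *Let $d=k=3$, $\lambda>5/3$, $0<\delta<\sigma$ and $1\le t\le2n^\delta$. For large $n$, all $w\in\mathbb R^n$ and all $u$ of degree at most $t$,*

$$\Phi\big((w^T\xi)^2u^2\big)\le(Ct\log^2n)^2\,\|w\|^2\,\Phi(u^2).$$

*Proof.* For a class $v$, let $|v|$ be the least size of a member, and call members of that size *minimal*. Let $v+i$ be the class of $S\triangle\{i\}$, where $S\in v$ is minimal. In the coordinates (11), multiplication by $\xi_i$ moves the coordinate $v$ to $v+i$, up to sign, and $(v+i)+i=v$. It therefore suffices to prove

$$\sum_{|v|\le t}\sum_iw_i\,y_v\,z_{v+i}\le Ct\log^2n \tag{12}$$

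for nonnegative unit vectors $w,y,z$.

*Step 1: the short members of a class.* We use a closure argument of the kind familiar from relaxations of constraint satisfaction problems; cf. [3]. Fix $\mu$ with $5/3<\mu<\lambda$. Let $|v|\le t+1$, and let $S\in v$ be minimal.

Choose $F_0$ to maximize $\mu|F|-|V(F)\setminus S|$ over all $F$ with $|F|\le s$. The maximum is nonnegative, and $|V(F_0)|\ge\lambda|F_0|$. Hence $|F_0|\le|S|/(\lambda-\mu)$. The set

$$W_v=S\cup V(F_0)$$

thus has at most $L:=Ct=o(s)$ elements. By maximality, every $F'$ disjoint from $F_0$ with $|F'|\le s/4$ satisfies

$$|V(F')\setminus W_v|\ge\mu|F'|. \tag{13}$$

Let $S'=S\triangle\partial F$ be a member of $v$ with $|S'|\le|v|+1$. Put $F'=F\setminus F_0$ and $S_0=S\triangle\partial(F\cap F_0)$. Then $S_0\subseteq W_v$, $S_0\in v$ and $S'=S_0\triangle\partial F'$.

Suppose $F'\ne\emptyset$. Let $a$ count the incidences between edges of $F'$ and indices in $W_v$. Let $b$ count the indices outside $W_v$ that lie in exactly one edge of $F'$. Counting all incidences gives

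$$3|F'|\ge a+2|V(F')\setminus W_v|-b.$$

With (13), this yields

$$1\ge|S'|-|S_0|\ge b-a\ge(2\mu-3)|F'|>|F'|/3 .$$

So $|S'|-|S_0|=1$ and $|F'|\le2$. Since $|S'|-|S_0|\equiv|F'|\pmod2$, we get $|F'|=1$.

We have shown that either $S'\subseteq W_v$, or $|S'|=|v|+1$ and

$$S'=(S_0\setminus\{j\})\cup\{i,l\}. \tag{14}$$

In the second case $S_0\subseteq W_v$ is minimal, $j\in S_0$, the indices $i,l$ lie outside $W_v$, and $\{i,j,l\}\in E$.

*Step 2: the possible moves.* Suppose $|v+i|<|v|$. Adding $i$ to a minimal member of $v+i$ gives a minimal member of $v$. By Step 1, $i\in W_v$. Symmetrically, $|v+i|>|v|$ implies $i\in W_{v+i}$.

Suppose $|v+i|=|v|$ and $i\notin W_v$. A minimal member of $v+i$ does not contain $i$, since otherwise $v$ would have a member of size $|v|-1$. Adding $i$ to it gives a set of the form (14). Let $v_0$ be the class of $S_0\setminus\{j\}$. Then

$$v=v_0+j,\qquad v+i=v_0+l,\qquad|v_0|=|v|-1,\qquad\{i,j,l\}\in E. \tag{15}$$

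*Step 3: summation.* By Cauchy-Schwarz, the terms of (12) with $i\in W_v$ sum to at most

$$\Big(\sum_v|W_v|y_v^2\Big)^{1/2}\Big(\sum_{v,i}w_i^2z_{v+i}^2\Big)^{1/2}\le\sqrt L .$$

The same bound holds for the terms with $i\in W_{v+i}$.

All remaining terms satisfy (15). Define $y^{v_0}\in\mathbb R^n$ by $y^{v_0}_j=y_{v_0+j}$ if $|v_0|<|v_0+j|\le t$, and by zero otherwise. Define $z^{v_0}$ likewise. By Step 2, each class arises as such a $v_0+j$ in at most $L$ ways. Lemma 2.1(d) and Cauchy-Schwarz now bound the remaining terms by

$$C\log^2n\sum_{v_0}\|y^{v_0}\|\,\|z^{v_0}\|\le CL\log^2n .$$

This proves (12). $\square$

*Proof of Theorem 1.3.* Take $d=k=3$. Since $2\theta+\delta<1$, we can satisfy (6) with $\sigma>\delta$ and $\lambda>3/2$. If $3\theta+\delta<1$, we choose $\lambda>5/3$. Let $f$ be given by (9), and use Lemma 3.1 with $\omega_e=b_e$.

We first prove the following implication for $z\in B$ and positive definite symmetric $M$ with $\operatorname{tr}M^2\le n$:

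$$\Phi\big(f(z+M\xi)\big)\ge-n\quad\Longrightarrow\quad\det M\le\big(3\Delta^{-1/6}\log^{2/3}n\big)^n. \tag{16}$$

Let $T$ be the symmetric tensor with $T_{ijl}=b_e$ if $e=\{i,j,l\}\in E$, and with zero entries otherwise. Then $p(x)=\frac16\langle T,x^{\otimes3}\rangle$ and $\langle T,T\rangle=6|E|$. Lemma 3.1 gives

$$\Phi(\xi)=0,\qquad\Phi(\xi\xi^T)=I,\qquad\Phi(\xi^{\otimes3})=T.$$

Taylor expansion at $z$, together with (2), yields

$$\Phi\big(f(z+M\xi)\big)\le2n-\frac\kappa6\langle T,M^{\otimes3}T\rangle. \tag{17}$$

We bound the last term by the convexity argument underlying the theorem of Kempf & Ness [14]. Write $M=e^A$ with $A$ symmetric, so that $M^{\otimes3}=e^{A'}$ with

$$A'=A\otimes I\otimes I+I\otimes A\otimes I+I\otimes I\otimes A.$$

Let $d_i\le\Delta$ be the number of edges containing $i$. Two edges share at most one index, so $\langle T,A'T\rangle=6\sum_id_iA_{ii}$. Since $A_{ii}\le\frac12\log n$, Lemma 2.1(a) gives

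$$\sum_id_iA_{ii}\ge\Delta\log\det M-\tfrac12(n\Delta-3|E|)\log n=\Delta\log\det M-o(|E|).$$

By Jensen's inequality, for large $n$,

$$\tfrac16\langle T,M^{\otimes3}T\rangle\ge|E|\exp\Big(\frac1{|E|}\sum_id_iA_{ii}\Big)\ge\tfrac12|E|(\det M)^{\Delta/|E|}. \tag{18}$$

Under the hypothesis of (16), inequalities (17) and (18) imply

$$(\det M)^{\Delta/|E|}\le\frac{6n}{\kappa|E|}\le\frac{20\log^2n}{\sqrt\Delta}.$$

As $|E|/\Delta\ge(1-n^{-c})n/3$, this proves (16).

(i) Let $X$ be a box with centre $z$ and positive half-widths $r_i$. Put $M=\operatorname{Diag}(r)$, so that $\operatorname{vol}X=\det M$. Substitute $x=z+M\xi$ in (3) and apply $\Phi$.

The value of $\Phi$ on $q$ is the mean of $q$ over the vertices of $X$, which is nonnegative. We may assume that each $g_j$ depends on at most $D$ variables. Being nonnegative at the vertices, it equals the square of a polynomial of degree at most $D$ modulo $\xi_i^2=1$. Since $2D\le R$, we get $\Phi(g_ju_j^2)\ge0$. Thus (16) applies and gives (i).

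(ii) By (i), we need only consider a cell $X$ of positive volume and factors $g_j$ that are products of affine functions. Let $Y$ be uniformly distributed on $X$, with mean $z$ and covariance matrix $\Sigma$. Then $\operatorname{tr}\Sigma\le n$, and

$$z+\Sigma^{1/2}y\in X\ \text{ for }\|y\|\le1,\qquad\operatorname{vol}X\le(\pi e/2)^{n/2}\det\Sigma^{1/2}. \tag{19}$$

The first statement follows from [13, Theorem 4.1]. The second holds because a Gaussian has the largest entropy among distributions with a given covariance.

Let $\Lambda=CD\log^2n\ge1$ be the operator bound of Lemma 3.2 for $t=2D$. Put $\tau=1/(2D\Lambda)$ and $M=\tau\Sigma^{1/2}$, and again substitute $x=z+M\xi$. The value of $\Phi$ on $q$ equals the expectation of $q(z+\tau(Y-z))$. It is nonnegative because $X$ is convex.

By (19), each affine factor of $g_j$ becomes a nonnegative multiple of $1+\tau w^T\xi$ with $\|w\|\le1$. Expand a product of $m\le D$ such factors. Cauchy-Schwarz for the form (11) and repeated use of Lemma 3.2 give

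$$\Phi\Big(u_j^2\prod_{\nu=1}^m(1+\tau w_\nu^T\xi)\Big)\ge\big(2-(1+\tau\Lambda)^m\big)\Phi(u_j^2)\ge0 .$$

So (16) applies. With (19) it yields

$$\operatorname{vol}X\le\big(CD^2\Delta^{-1/6}\log^{8/3}n\big)^n,$$

which implies (ii) for large $n$.

(iii) The test in [15] requires a positive definite midpoint matrix $\check G$ of the interval Hessian $\mathbf G$, and $\big\||\check G^{-1}|\operatorname{rad}\mathbf G\big\|<1$ in some matrix norm. On $[-\rho,\rho]^n$ we have $\check G=I$, and the row sums of $\operatorname{rad}\mathbf G$ are at most $2\kappa\Delta\rho=\rho/\rho_0$. This proves the first assertion.

As in (i), a certificate for $f\ge0$ implies

$$0\le\Phi(f(\rho\xi))=\tfrac12n\rho^2-\kappa|E|\rho^3.$$

Hence $\rho\le n/(2\kappa|E|)=(3+o(1))\rho_0$. $\square$

**3.3. Remark.** Theorem 1.3(i) also holds for every box on which all symmetric members of the interval Hessian are positive semidefinite, however this is checked. The narrowest interval Hessian has midpoint $f''(z)$ and radius matrix $Q$, where $Q_{ij}=\kappa r_l$ if $\{i,j,l\}\in E$ and the other entries vanish. From $r^T(f''(z)-Q)r\ge0$ we get $\kappa\langle T,M^{\otimes3}T\rangle\le2n$. Then (18) gives the same volume bound.

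## 4 Stationarity conditions and auxiliary variables

Lemma 3.1 holds for all signs $\omega_e$. We use this freedom to make the functional vanish on the gradient.

*Proof of Theorem 1.5.* Put $k=d-1\ge5$. Choose $\theta\in(1,k/2-1)$ and $\gamma\in(0,1/4)$ such that

$$\frac{(1-\gamma)(\theta/2-2\gamma)}k>\frac14-\frac1{2k}-\varepsilon. \tag{20}$$

Choose $\lambda$ and $\sigma$ satisfying (6), and put $\delta=\sigma/2$. Let $f$ be given by (9), and write $\bar e=e\cup\{l(e)\}$. The sets $\bar e$ are distinct by Lemma 2.1(b). Define $r>0$ by $r^k=n^{2\gamma}/\sqrt\Delta$, and note that $r\to0$.

Call $z\in B$ *typical* if $\|z\|^2\ge n/4$ and $|\partial_lf(z)|\le n^\gamma$ for all $l$. For uniform $z$, the first condition holds with probability tending to one. Conditional on the $|z_i|$, each $\kappa\,\partial_lp(z)$ is a polynomial of degree $k$ in independent signs, with $L^2$ norm at most one. By Bonami's inequality [6], its $L^t$ norm is at most $(t-1)^{k/2}$ for $t\ge2$. Markov's inequality with $t=2/\gamma$ shows that the second condition also holds with probability tending to one. So the typical points have volume at least $1/2$.

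Let $X$ be a box with sides $X_i$ and a gradient certificate for the bound $-n/20$. Let $z\in X$ be typical, and put

$$W=\{i\mid[z_i-r,z_i+r]\subseteq X_i\}.$$

We claim that $|W|<\gamma n$.

Suppose not. By Lemma 2.1(e), the number $N_l$ of edges $e\subseteq W$ with $l(e)=l$ is at least $c\Delta$. For these edges put

$$t_e=\frac{b_e\,\partial_lf(z)}{\kappa r^kN_l},$$

and put $t_e=0$ for all edges not contained in $W$. Then $|t_e|\le Cn^{-\gamma}\log^2n\le1$. Let $\Phi$ be the average of the functionals of Lemma 3.1 over independent signs $\omega_e$ with means $t_e$.

Substitute $x_i=z_i+r\xi_i$ for $i\in W$, and $x_i=z_i$ otherwise. As in the proof of Theorem 1.3(i), $\Phi$ is nonnegative on $q+\sum g_ju_j^2$.

By Lemma 2.1(b), $e$ is the only edge contained in $\bar e$. Hence $\Phi(\xi^S)=0$ for every nonempty $S\subseteq\bar e$ other than $e$. It follows that

$$\Phi(\partial_lf)=\partial_lf(z)-\kappa r^k\sum_{l(e)=l}b_et_e=0$$

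and

$$\Phi(f)=f(z)+\tfrac12r^2|W|-z^T\nabla f(z).$$

By (2), $0=f(0)\ge f(z)-z^T\nabla f(z)+\frac14\|z\|^2$. Therefore

$$\Phi(f)\le\tfrac12r^2n-n/16<-n/20$$

for large $n$. Thus $\Phi$ is negative on the left side of (5) and nonnegative on the right side. This contradiction proves the claim.

For $i\notin W$, the coordinate $z_i$ is within $r$ of an endpoint of $X_i$. Summing over the possible sets $W$, we find that the typical points of $X$ have volume at most $2^nr^{(1-\gamma)n}$. A cover therefore needs at least $2^{-n-1}r^{-(1-\gamma)n}$ boxes, and (20) completes the proof. $\square$

Solvers based on factorable reformulations also branch on auxiliary variables such as $x_ix_j$ or $x_ix_jx_l$. The resulting regions need not be convex. For the cubic of Theorem 1.3, the tree remains superexponential.

**4.1. Proposition.** *Let $f$ and $D$ be as in Theorem 1.3, and fix $t\ge1$. Consider a binary tree that starts from $B$ and splits each region according to $h\le0$ or $h\ge0$. Here $h$ may vary from node to node and is multi-affine in at most $t$ variables. Suppose each leaf has an identity* (3) *with $\beta=-n$ and $\deg u_j\le D$, where the quadratic $q$ and the $g_j$ are nonnegative on the leaf region, and each $g_j$ involves at most $D$ variables. Then the tree has at least $(\Delta^{1/6}/\log n)^{\alpha n}$ leaves, where $\alpha>0$ depends only on $t$.*

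*Proof.* We show that every box contains boxes in $\{h\le0\}$ and in $\{h\ge0\}$, one of them possibly empty, whose relative volumes satisfy $v_1^\alpha+v_2^\alpha\ge1$. This is clear if $h$ does not change sign on the box.

Otherwise, rescale the relevant coordinates to $[0,1]^t$. After multiplying $h$ by a nonzero constant, we may assume that $\max h=1-a$ and $\min h=-a$ with $0<a\le1/2$. The value $h(x)$ is an average of the vertex values, with product weights. So $h\le0$ where a minimizing vertex has weight at least $1-a$, and $h\ge0$ where a maximizing vertex has weight at least $a$.

With $y=a^{1/t}$, cubes at these two vertices give

$$v_1\ge\big(1-(1-a)^{1/t}\big)^t\ge(a/t)^t,\qquad v_2\ge(1-y)^t .$$

For sufficiently small $\alpha=\alpha(t)$ we obtain

$$v_1^\alpha\ge t^{-t\alpha}y^{t^2\alpha}\ge\frac y2\ge\frac{\alpha ty}{1-2^{-1/t}}\ge1-v_2^\alpha .$$

By induction along the tree, the leaf regions contain boxes $X$ with $\sum(\operatorname{vol}X)^\alpha\ge1$. Each box inherits the certificate of its leaf, so Theorem 1.3(i) bounds its volume. $\square$

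## 5 Attaining the bound by interval analysis

It remains to prove Theorem 1.2. For $z\in B$ write

$$f(z+h)=q_z(h)+\sum_{|\alpha|\ge3}a_\alpha(z)h^\alpha,$$

where $q_z$ is the quadratic Taylor polynomial and $\alpha$ runs over multi-indices. The overestimation of interval arithmetic is controlled by the following bound.

**5.1. Lemma.** *Under the assumptions of Theorem 1.2, for every $z\in B$ and every $i$,*

$$\sum_{|\alpha|\ge3,\ \alpha_i>0}|a_\alpha(z)|\le K:=C\sqrt\Delta .$$

*Proof.* The vector polynomial $g=\nabla\partial_if$ has norm at most $2$ on $B$. Let $\|x\|_\infty\le2$ and $\|y\|_\infty\le1$. Then the bivariate polynomial $(a,b)\mapsto g(ax+by)$ has norm at most $2$ on $[-\frac13,\frac13]^2$. Lagrange interpolation bounds its value at $(1,\sqrt{-1})$ in terms of $d$ alone.

Hence $\|g(z+h)\|\le C$ on the complex torus $|h_1|=\dots=|h_n|=1$. By Parseval's identity, the squares of the Taylor coefficients of $g$ at $z$ sum to at most $C^2$. Each $a_\alpha$ in the asserted sum occurs among these coefficients, multiplied by a positive integer. At most $2^d\Delta$ of these $a_\alpha$ are nonzero, since a monomial of degree at most $d$ has at most $2^d$ monomial divisors. Cauchy-Schwarz gives the result. $\square$

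*Proof of Theorem 1.2.* We may assume $K\ge1$ and $\Delta\le(n+1)^d$. Put $\rho=1/(4d^2K)$ and

$$X_0=\{x\in B\mid\|x-\hat x\|_\infty\le\rho\}.$$

Evaluate the Hessian termwise from the expansion at $\hat x$. This gives an interval matrix with midpoint $f''(\hat x)\succeq\frac12I$ and a symmetric radius matrix with row sums at most $d^2K\rho=\frac14$. All its symmetric members are therefore positive definite. This verifies convexity on $X_0$, and hence the optimality of $\hat x$ there.

The same estimates give a certificate of order $d$. With $h=x-\hat x$, the polynomials

$$g_\alpha=a_\alpha h^\alpha+\rho|a_\alpha|\sum_{i:\,\alpha_i>0}h_i^2$$

are nonnegative on $X_0$ and involve at most $d$ variables each. The difference $f-\sum g_\alpha$ is quadratic, and it is at least $(\frac14-K\rho)\|h\|^2\ge0$.

Now subdivide $B$ as follows. For a cube $X$ with centre $z$ and radius $r$, compute

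$$\ell(X)=\min_{\|h\|_\infty\le r}q_z(h)-\sum_{|\alpha|\ge3}|a_\alpha(z)|r^{|\alpha|}.$$

The minimization is a convex quadratic program. Discard $X$ if $X\subseteq X_0$ or $\ell(X)\ge0$. Otherwise split it into $2^n$ cubes of radius $r/2$. When $\ell(X)\ge0$, the inequalities $|a_\alpha|r^{|\alpha|}+a_\alpha h^\alpha\ge0$ provide a certificate of order $d$.

By Lemma 5.1, the remainder sum is at most $Knr^3$, so $\ell(X)\ge\min_Xf-2Knr^3$. By (2), $f(x)\ge\frac14\|x-\hat x\|^2$. A cube that is split therefore contains a point within distance $\sqrt{8Knr^3}$ of $\hat x$. Consequently it lies in the ball of radius $\sqrt n\,r(\sqrt{8Kr}+2)$ around $\hat x$.

A ball of radius $a\sqrt n$ has Lebesgue measure at most $(\sqrt{2\pi e}\,a)^n$. So the number of cubes of radius $r$ that are split is at most

$$\min\big\{r^{-n},\,(6\sqrt{Kr}+5)^n\big\}\le(11K^{1/3})^n .$$

Here we use the first term for $r\ge K^{-1/3}$ and the second otherwise.

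Once $\sqrt{8Knr^3}+2r\le\rho$, every cube with $\ell(X)<0$ lies in $X_0$. The procedure thus stops after $O(\log(n+1))$ levels. Each split creates $2^n$ cubes, so the total number is at most $(C\Delta^{1/6})^n$. $\square$

**5.2. Remark.** Theorem 1.2 also applies to the constrained programs of [15] on the box $B$. Suppose the generalized augmented Lagrangian $\hat L$ is a $\Delta$-sparse polynomial of degree at most $d$ whose Hessian satisfies the bounds in (2). Apply the theorem to

$$\hat L(x)-\hat L(\hat x)-\hat L'(\hat x)(x-\hat x).$$

The nonnegativity of this function is the only consequence of convexity needed in the proof of global optimality in [15, Theorem 1.2]. Hence $(C\Delta^{1/6})^n$ boxes suffice in this case too.
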